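# ON THE MAXIMAL COMPLEMENTARITY OF CENTRAL PATHS AND CAUCHY TRAJECTORIES IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We determine the Legendre kernels $\upsilon$ whose central paths end only at maximally complementary solutions, for convex semidefinite programs with a Slater point and a nonempty compact solution set. This holds for all problems with $C^2$ objective if and only if $-\upsilon'(s)$ has exact order $1/s$ at zero. It holds for all strictly complementary linear problems if and only if $-\upsilon'$ is doubling and lies, up to constants, between $s^{-1/2}$ and $s^{-2}$. We give separate exact criteria for the primal and dual paths and for linear, analytic and $C^2$ objectives. Without strict complementarity, the dual criteria assume that $s\upsilon'(s)$ is monotone near zero. The entropy fails on a strictly complementary linear problem of order three, while an explicit kernel that is finite at zero succeeds whenever the objective is analytic. For linear objectives the criteria carry over to Cauchy trajectories. Over all $C^2$ convex objectives, these trajectories always end at primal solutions of maximal rank if and only if the kernel is finite at zero.

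Keywords: semidefinite programming, central paths, penalty/barrier functions, maximal complementarity, Cauchy trajectories

Classification: 90C22, 90C25, 90C51.

## 1. INTRODUCTION

The logarithmic central path of a linear semidefinite program (SDP) does more than solve it. Its limit is *maximally complementary*: both the primal matrix and the dual slack have the largest rank among optimal solutions. The limit therefore reveals the optimal faces, and it is strictly complementary whenever some solution is. This was proved by de Klerk et al. [13] and by Goldfarb and Scheinberg [9]. Under strict complementarity, Luo et al. [16] showed that the limit is the analytic center. Halická et al. [11] showed that otherwise it need not be. Convex objectives are treated in [10]. Recently, Ding and Yang [7] obtained maximal complementarity for a first-order method, again by means of a log-determinant term.

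Many other functions define central paths. In linear programming, the primal paths of a wide range of separable penalties and barriers end at a center of the optimal face [2, 12]; see [5] for the exponential penalty and its dual. In SDP, general penalties and barriers were studied in [3, 6], and the entropy in [8]. López and Ramírez [15] consider the functions $\operatorname{trace}\upsilon(X)$, where $\upsilon$ is a Legendre kernel. They prove that the limit points of the primal and dual paths are optimal, and they identify the primal limit when $\upsilon(0)$ is finite. To our knowledge, these works leave open which kernels lead to maximally complementary solutions.

The aim of this paper is to answer that question. Put $\varphi=-\upsilon'$ and $\omega(s)=s\varphi(s)$, and call $\varphi$ *doubling* if $\varphi(s)=O(\varphi(2s))$ as $s\downarrow0$. Under the assumptions of Section 2, each entry of the following table is necessary and sufficient for all limit points to have maximal rank, on every problem of the class. Here SC means that a strictly complementary solution exists.

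| Objective | Primal path | Dual path: $\varphi$ doubling and |
|---|---|---|
| linear, SC | $\varphi=O(s^{-2})$ | $s^{-1/2}=O(\varphi)$ |
| analytic, SC | $\varphi=O(s^{-2})$ | $s^{-\alpha}=O(\varphi)$ for all $\alpha<1$ |
| $C^2$, SC | $\varphi=O(s^{-2})$ | $s^{-1}=O(\varphi)$ |
| linear, or analytic | $\varphi=O(s^{-1})$ | $\omega(s)=O(\omega(s^2))$ (†) |
| $C^2$ | $\varphi=O(s^{-1})$ | $s^{-1}=O(\varphi)$ (†) |

In the two entries marked (†), sufficiency is proved for $\omega$ monotone near zero. No such regularity is needed elsewhere.

The table separates the four examples of [15]: the logarithmic barrier, the inverse barrier, the entropy and the fractional powers. It also yields a kernel that, on every linear SDP, gives both maximal complementarity and primal convergence to its own center of the optimal face. The logarithmic barrier lacks the second property [11], and the entropy lacks the first.

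The paper is organized as follows. Section 2 fixes the problem and the kernels. Section 3 proves the basic estimates and then treats the primal, dual and primal-dual paths. Section 4 deals with Cauchy trajectories and closes with examples.

## 2. PRELIMINARIES

### 2.1. Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{trace}(XY)$ and the associated norm. The symbol $\oplus$ denotes a block diagonal sum. Scalar functions act on matrices through the spectral decomposition. Asymptotic relations refer to $s\downarrow0$ or $\mu\downarrow0$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The letter $C$ denotes positive constants independent of $\mu$.

### 2.2. The problem and its maximal solutions

We consider

$$(P)\qquad \min f(X)\ :\ X\in\mathcal F_P:=\{X\in\mathcal S^n:\mathcal AX=b,\ X\succeq0\},$$

where $f:\mathcal S^n\to\mathbb R$ is convex and $C^2$, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. As in [15], we always assume:

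(A1) The solution set $S(P)$ is nonempty and compact.

(A2) $\mathcal F_P$ contains a positive definite matrix.

(A3) $\mathcal A$ is onto.

We call $(P)$ *linear* or *analytic* when $f$ is linear or real analytic. The optimal value is denoted by $f^*$. Identifying dual solutions with their slack matrices, the dual solution set is

$$S(D)=\{S\succeq0:\ S-\nabla f(X')\in\operatorname{Im}\mathcal A^*,\ \langle S,X'\rangle=0\}.$$

It is nonempty and does not depend on the choice of $X'\in S(P)$.

Fix $X^*\in S(P)$ and $S^*\in S(D)$ of maximal rank. Since both sets are convex, $\bar X\in S(P)$ has maximal rank if and only if $\ker\bar X\subset\ker X^*$, and likewise for $S(D)$. The problem is *strictly complementary* if $X^*+S^*\succ0$. For $X\in\mathcal F_P$, convexity gives

$$\langle S^*,X\rangle=\langle\nabla f(X^*),X-X^*\rangle\le f(X)-f^*. \tag{1}$$

### 2.3. Kernels

A *kernel* is a closed convex function $\upsilon$ with $(0,\infty)\subset\operatorname{dom}\upsilon\subset[0,\infty)$ such that

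$$\upsilon\in C^3(0,\infty),\qquad \upsilon''>0,\qquad \upsilon'(0^+)=-\infty,\qquad \upsilon'(+\infty)\ge0. \tag{2}$$

This includes the class $\overline{\mathcal L}$ of [15] and all four examples given there. The function $\Psi(X)=\operatorname{trace}\upsilon(X)$ is closed, convex and essentially smooth. On positive definite matrices it satisfies $\nabla\Psi(X)=-\varphi(X)$ and $\nabla^2\Psi(X)\succ0$; see [14] and [15, Proposition 2.4].

The function $\varphi=-\upsilon'$ is strictly decreasing and $\varphi(0^+)=+\infty$. We fix $s_0>0$ with $\varphi(s_0)>0$. For $\kappa>0$ and small $\mu$, we define $\varepsilon_\kappa=\varepsilon_\kappa(\mu)$ by

$$\mu\varphi(\varepsilon_\kappa)=\kappa. \tag{3}$$

Note that $\varepsilon_\kappa\to0$ as $\mu\downarrow0$.

## 3. MAXIMAL COMPLEMENTARITY OF CENTRAL PATHS

### 3.1. Basic estimates

To cover Cauchy trajectories as well, we allow a linear term. Fix $Q\in\mathcal S^n$ with $\lambda_{\max}(Q)\le\upsilon'(+\infty)$, and let $X(\mu)$ solve

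$$(P_\mu)\qquad \min\{f(X)+\mu(\Psi(X)-\langle Q,X\rangle):\mathcal AX=b\}.$$

Put $S(\mu)=\mu\varphi(X(\mu))$. For $Q=0$ these are the primal and dual central paths of [15]. We usually omit the argument $\mu$. Let $e_i$ be orthonormal eigenvectors of $X$, with eigenvalues $\lambda_i$. The corresponding eigenvalues of $S$ are $\sigma_i=\mu\varphi(\lambda_i)$.

The next result is essentially [15, Propositions 3.1 and 3.3]. We include a proof because of the term $Q$.

**Proposition 3.1.** The path $X(\mu)$ is well defined, positive definite and continuous, and

$$S+\mu Q-\nabla f(X)\in\operatorname{Im}\mathcal A^*. \tag{4}$$

Both paths are bounded for $\mu\le1$, and their limit points as $\mu\downarrow0$ belong to $S(P)$ and $S(D)$, respectively.

*Proof.* By (A1) and convexity, $f(X)\ge\alpha\operatorname{trace}X-C$ on $\mathcal F_P$ for some $\alpha>0$. Given $\eta>0$, choose $s$ with $\upsilon'(s)I\succeq Q-\eta I$. The gradient inequality at $sI$ gives $\Psi(X)-\langle Q,X\rangle\ge-\eta\operatorname{trace}X-C_\eta$. So $(P_\mu)$ is coercive for every $\mu$, and uniformly so for $\mu\le1$. This gives existence, and comparison with a Slater point $\tilde X$ gives boundedness. Essential smoothness and (A2) yield $X\succ0$ and (4). Uniqueness and continuity follow from $\nabla^2\Psi\succ0$ and the implicit function theorem.

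By (4), $\langle S,\tilde X-X\rangle=\sum_i\sigma_i(e_i^\top\tilde Xe_i-\lambda_i)$ is bounded. Let $\delta=\min\{s_0,\lambda_{\min}(\tilde X)/2\}$. If $\lambda_i>\delta$, then $\sigma_i=O(\mu)$. If $\lambda_i\le\delta$, the $i$th term is at least $\delta\sigma_i>0$. Hence $S$ is bounded. Every limit point $(\bar X,\bar S)$ satisfies $\bar S\succeq0$, $\bar X\bar S=0$ and, by (4), $\bar S-\nabla f(\bar X)\in\operatorname{Im}\mathcal A^*$. It is therefore optimal. □

**Definition 3.2.** A kernel is *primal-maximal* (resp. *dual-maximal*) on a class of problems if, for every problem in the class and every $Q$ as above, all limit points of $X(\mu)$ (resp. $S(\mu)$) as $\mu\downarrow0$ have maximal rank.

Convergence of the paths is not assumed. All our counterexamples have $Q=0$, so the theorems of this section remain true if only $Q=0$ is allowed.

Write $\Delta=f(X)-f^*$ and $\rho=\operatorname{dist}(X,S(P))$. Both tend to zero. By (4) and convexity,

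$$\Delta\le\langle S+\mu Q,X-X'\rangle\qquad\text{for all }X'\in S(P). \tag{5}$$

Take $X'$ nearest to $X$, and put $d_i=e_i^\top(X-X')e_i$. Then

$$\Delta\le\sum_i\sigma_id_i+C\mu\rho,\qquad |d_i|\le\rho,\qquad d_i\le\lambda_i. \tag{6}$$

**Lemma 3.3.** (i) Let $X_k\succ0$ converge to $\bar X\in S(P)$. If $\langle\varphi(X_k),X^*\rangle$ is bounded above, then $\bar X$ has maximal rank.

(ii) If $\varphi$ is doubling and $\Delta=O(\varepsilon_\kappa)$ for some $\kappa>0$, then all limit points of $S(\mu)$ have maximal rank.

*Proof.* In both parts, pass to a subsequence along which the eigenvalues converge and $e_i\to\bar e_i$.

(i) The terms $\varphi(\lambda_i)e_i^\top X^*e_i$ are bounded below, so each is bounded above. Thus $\lambda_i\to0$ implies $X^*\bar e_i=0$, that is, $\ker\bar X\subset\ker X^*$.

(ii) By (1), $\lambda_ie_i^\top S^*e_i\le C\varepsilon_\kappa$. If $S^*\bar e_i\ne0$, then $\lambda_i\le2^k\varepsilon_\kappa$ for a fixed $k$. By doubling, $\sigma_i\ge\mu\varphi(2^k\varepsilon_\kappa)$ stays away from zero. Hence $\ker\bar S\subset\ker S^*$. □

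Under strict complementarity, $\mathbb R^n$ is the orthogonal sum of $B=\operatorname{Im}X^*$ and $N=\operatorname{Im}S^*$. We write matrices in the corresponding blocks and choose $c\in(0,s_0]$ such that $X^*_{BB}\succeq4cI$ and $S^*_{NN}\succeq4cI$. The following estimates are our main tool. They hold for every kernel. For the logarithmic barrier and linear $f$, block estimates of this type go back to [16].

**Proposition 3.4.** If $(P)$ is strictly complementary, then for small $\mu$,

$$\langle S,X^*\rangle\le C(\mu+\Delta^2),\qquad \Delta\le C(\varepsilon_c+\mu\rho). \tag{7}$$

*Proof.* By (1), $\|X_{NN}\|\le C\Delta$. The linear map $D\mapsto D_{NN}$, restricted to $\ker\mathcal A$, takes the value $X_{NN}$ at $X-X^*$. Hence there is $D\in\ker\mathcal A$ with $D_{NN}=X_{NN}$ and $\|D\|\le C\Delta$. Put $W=X^*+D-X$, so that $\mathcal AW=0$ and $W_{NN}=0$.

We have $\langle\nabla f(X^*),D\rangle=\langle S^*,D\rangle=\langle S^*,X\rangle\le\Delta$. So (4), convexity and Taylor's formula give

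$$\langle S+\mu Q,W\rangle=\langle\nabla f(X),W\rangle\le f(X^*+D)-f(X)\le C\Delta^2. \tag{8}$$

Write $e_i=(u_i,v_i)\in B\oplus N$. The eigenvalue equation gives $u_i^\top X_{BN}v_i=\lambda_i|u_i|^2-u_i^\top X_{BB}u_i$. Therefore

$$e_i^\top We_i=u_i^\top(X^*+D+X)_{BB}u_i+2u_i^\top D_{BN}v_i-2\lambda_i|u_i|^2.$$

If $\lambda_i\le c$, then $0<\sigma_i\le C$ and

$$e_i^\top We_i\ge2c|u_i|^2-C\Delta|u_i|\ge c|u_i|^2-C\Delta^2.$$

If $\lambda_i>c$, then $\sigma_i=O(\mu)$. Inserting these bounds in (8), we obtain

$$\sum_i|\sigma_i|\,|u_i|^2\le C(\mu+\Delta^2). \tag{9}$$

This implies the first inequality in (7).

Next we bound the terms of (6). If $|u_i|^2\ge1/2$, then $\sigma_id_i\le C(\mu+\Delta^2)\rho$ by (9). Otherwise $|v_i|^2>1/2$, and $2c\lambda_i\le\lambda_ie_i^\top S^*e_i\le\Delta$. For small $\mu$ this gives $\sigma_i>0$, so $\sigma_id_i\le\sigma_i\lambda_i$. There are two possibilities.

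- If $\sigma_i>c$, then $\lambda_i<\varepsilon_c$, and $\sigma_i\lambda_i\le C\varepsilon_c$.
- If $\sigma_i\le c$, then $\sigma_i\lambda_i\le\frac12\lambda_ie_i^\top S^*e_i$. By (1), these terms add up to at most $\Delta/2$.

Thus $\Delta/2\le C\varepsilon_c+C(\mu+\Delta^2)\rho$. Since $\Delta\to0$, the second inequality follows. □

We also need two known error bounds. The second is a case of Sturm's bound [17].

**Lemma 3.5.** For small $\mu$, we have $\rho\le C\Delta^\gamma$

(i) with some $\gamma\in(0,1)$, if $(P)$ is analytic;

(ii) with $\gamma=1/2$, if $(P)$ is linear and strictly complementary.

*Proof.* (i) Łojasiewicz's inequality [4, Theorem 6.4] states that continuous subanalytic functions $h_1,h_2$ on a compact subanalytic set, with $h_1^{-1}(0)\subset h_2^{-1}(0)$, satisfy $|h_2|\le C|h_1|^\gamma$ for some $\gamma>0$. Apply it to $f-f^*$ and $\operatorname{dist}(\cdot,S(P))$ on the intersection of $\mathcal F_P$ with a large closed ball.

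(ii) Since $X\succeq0$ and $X_{NN}=O(\Delta)$, the matrix $\hat X=X_{BB}\oplus0$ is within $O(\sqrt\Delta)$ of $X$. The equation $\mathcal AH=b-\mathcal A\hat X$ has a solution supported on the block $BB$, namely $X^*-\hat X$. So it has such a solution with $\|H\|=O(\sqrt\Delta)$. For $\tau=\|H\|/(4c)$, the matrix $(1-\tau)(\hat X+H)+\tau X^*$ is feasible and orthogonal to $S^*$, hence optimal. It is within $O(\sqrt\Delta)$ of $X$. □

The counterexamples below parametrize the space $\mathcal AX=b$ by a few matrix entries, and (A1)–(A3) are immediate for each. Their stationarity conditions read $\partial f/\partial p=\langle S,\partial X/\partial p\rangle$ for each parameter $p$. As in the example of [11], they exploit the curvature of the cone through off-diagonal entries. We use two elementary facts.

First, let $Y=\begin{pmatrix}x&z\\z&t\end{pmatrix}\succ0$ have eigenvalues $\lambda_+\ge\lambda_-$. Put

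$$\beta=\frac{\varphi(\lambda_-)-\varphi(\lambda_+)}{\lambda_+-\lambda_-}>0,$$

with $\beta=-\varphi'(\lambda_+)$ if the eigenvalues coincide. Then $\varphi(Y)=\varphi(\lambda_+)I+\beta(\lambda_+I-Y)$. Since $(\lambda_+-x)(\lambda_+-t)=z^2$, we get

$$\varphi(Y)_{12}=-\beta z,\qquad \varphi(Y)_{11}\ge\varphi(\lambda_+)+\beta z^2/\lambda_+. \tag{10}$$

Second, a positive continuous function of $\mu$ that tends to zero takes all small positive values. So it eventually equals any prescribed sequence $s_k\downarrow0$ along some sequence $\mu_k\to0$. We call this *sweeping*.

### 3.2. The primal central path

**Theorem 3.6.** (i) A kernel is primal-maximal on all problems if and only if $\varphi(s)=O(s^{-1})$.

(ii) It is primal-maximal on all strictly complementary problems if and only if $\varphi(s)=O(s^{-2})$.

Both statements remain true if only linear problems are considered.

*Proof.* If $\varphi=O(s^{-1})$, then (5) with $X'=X^*$ gives $\langle\varphi(X),X^*\rangle\le\sum_i\omega(\lambda_i)+C\le C$. This is the classical argument of [9, 13].

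If $\varphi=O(s^{-2})$, then (3) gives $\varepsilon_c^2=O(\mu)$. Under strict complementarity, (7) yields $\Delta^2=O(\mu)$, and then $\langle\varphi(X),X^*\rangle\le C$. In both cases Lemma 3.3(i) proves sufficiency.

For necessity in (i), consider

$$\min t\ :\quad X=\begin{pmatrix}x&z\\z&t\end{pmatrix}\oplus(1-x)\oplus(z)\succeq0.$$

The solutions are $\operatorname{diag}(x,0,1-x,0)$ with $0\le x\le1$, so the maximal rank is two. Let $Y$ be the first block. Stationarity gives $\varphi(1-x)=\varphi(Y)_{11}$ and $2\beta z=\varphi(z)$. For small $\mu$ we have $\lambda_+\le2$, so (10) implies

$$\varphi(1-x)\ge\varphi(2)+\omega(z)/4.$$

If $\omega$ is unbounded near zero, sweeping $z$ gives a sequence along which $x\to1$. The corresponding limit point has rank one.

For necessity in (ii), consider

$$\min z\ :\quad X=\begin{pmatrix}x&z\\z&z\end{pmatrix}\oplus(1-x)\succeq0.$$

The pair $X^*=\operatorname{diag}(\frac12,0,\frac12)$, $S^*=\operatorname{diag}(0,1,0)$ is strictly complementary. Again $\varphi(1-x)=\varphi(Y)_{11}$. Since $\lambda_-\le z\le1$ and $\lambda_+\le2$, (10) gives

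$$\varphi(1-x)\ge\varphi(\lambda_+)+\tfrac14\lambda_-^2\big(\varphi(\lambda_-)-\varphi(\lambda_+)\big)\ge\tfrac14\lambda_-^2\varphi(\lambda_-)-|\varphi(2)|.$$

If $s^2\varphi(s)$ is unbounded near zero, sweeping $\lambda_-$ produces the limit point $\operatorname{diag}(1,0,0)$. □

### 3.3. The dual central path

Unlike the primal criteria, the dual ones depend on the regularity of the objective.

**Theorem 3.7.** A kernel is dual-maximal on the strictly complementary problems with

(i) linear objective if and only if $\varphi$ is doubling and $s^{-1/2}=O(\varphi(s))$;

(ii) analytic objective if and only if $\varphi$ is doubling and $s^{-\alpha}=O(\varphi(s))$ for every $\alpha<1$;

(iii) $C^2$ objective if and only if $\varphi$ is doubling and $s^{-1}=O(\varphi(s))$.

*Proof. Sufficiency.* We have $\rho\le C\Delta^\gamma$, with $\gamma=1/2$ in (i), some $\gamma\in(0,1)$ in (ii), and $\gamma=0$ in (iii). Then (7) gives

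$$\Delta\le C\big(\varepsilon_c+\mu^{1/(1-\gamma)}\big).$$

In each case the hypothesis gives $s^{\gamma-1}=O(\varphi(s))$. By (3), $\mu^{1/(1-\gamma)}=O(\varepsilon_c)$. So Lemma 3.3(ii) applies.

*Necessity of doubling.* Minimize $z$ subject to $X=\operatorname{diag}(z,2z)\succeq0$. Here $X^*=0$ and $S^*=I/3$. Along the path, $S_{22}/S_{11}=\varphi(2z)/\varphi(z)$. If $\varphi$ is not doubling, sweeping $z$ produces a singular dual limit point.

*Necessity in (i).* Put $a=s_0$ and consider

$$\min t\ :\quad X=\begin{pmatrix}a-2z&z\\z&t\end{pmatrix}\oplus(t)\succeq0. \tag{11}$$

The only solution is $X^*=\operatorname{diag}(a,0,0)$, and $S^*=\operatorname{diag}(0,\frac12,\frac12)$. Every dual solution has a zero first row. So a dual limit point with $S_{33}=0$ has rank at most one.

Since $S$ is bounded and $\lambda_+-\lambda_-\to a$, the product $\mu\beta$ is bounded. Stationarity in $z$ reads $\varphi(Y)_{12}=\varphi(Y)_{11}$. By (10), $\beta|z|\ge\varphi(\lambda_+)\to\varphi(a)>0$. Hence $|z|\ge\mu/C$, and $t>z^2/(a-2z)\ge\mu^2/C$. Therefore

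$$S_{33}=\mu\varphi(t)\le\mu\varphi(\mu^2/C).$$

If $\liminf s^{1/2}\varphi(s)=0$, the right-hand side tends to zero along a sequence.

*Necessity in (ii) and (iii).* Consider

$$\min\ t+h(z,w)\ :\quad X=\begin{pmatrix}1&z\\z&t\end{pmatrix}\oplus(t)\oplus(a+w)\succeq0, \tag{12}$$

where $h\ge0$ is convex and $C^2$, $h(0,0)=0$, and $h(0,w)>0$ for $w>0$. The pair $X^*=\operatorname{diag}(1,0,0,a)$, $S^*=\operatorname{diag}(0,\frac12,\frac12,0)$ is strictly complementary. As before, $\mu\beta$ is bounded, and it suffices to make $S_{33}=\mu\varphi(t)$ tend to zero along a sequence. Along the path,

$$h_z=-2\mu\beta z,\qquad h_w=\mu\varphi(a+w),\qquad t>z^2. \tag{13}$$

For (ii), take an integer $k\ge3$, put $K=k^4$, and let

$$h(z,w)=K(z^2+z^4+w^{2k-2})+z^2w^2-2zw^k.$$

Direct computation gives

$$h_{zz}=2K+12Kz^2+2w^2,\qquad h_{ww}\ge z^2+Kw^{2k-4},\qquad h_{zw}^2\le32z^2w^2+8k^2w^{2k-2}.$$

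Since $w^2\le1+w^{2k-4}$, we obtain

$$h_{zz}h_{ww}\ge2Kz^2+12K^2z^2w^{2k-4}+2Kw^{2k-2}\ge h_{zw}^2.$$

So $h$ is convex. It is nonnegative because $h$ and $\nabla h$ vanish at the origin. The solution of (12) is unique, so $z,w\to0$.

The first equation in (13) reads $w^k=z(K+2Kz^2+w^2+\mu\beta)$, whence $|z|\asymp|w|^k$. The second then gives $\mu\le C|w|^{2k-3}$. Thus $t\ge\mu^{1/\alpha}/C$ with $\alpha=1-3/(2k)$. As in (i), dual-maximality forces $\liminf s^\alpha\varphi(s)>0$. Since $k$ is arbitrary, this proves (ii).

For (iii), suppose that $\liminf\omega(s)=0$. Choose $s_j\in(0,s_0)$, $j\ge1$, such that $\omega(s_j)\le200^{-j}$ and the numbers $\mu_j=100^js_j\le1$ decrease to zero. Let $\theta$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\theta''(\xi)=\min\{\xi,1\}$ for $\xi\ge0$. Put

$$h(z,w)=\sum_{i\ge1}2^{-i}\mu_i\,\theta(\xi_i),\qquad \xi_i=w-2^{-i}-z/\sqrt{\mu_i}.$$

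Each term is convex and vanishes near the origin, and the second derivatives of the $i$th term are bounded by $2^{-i}$. So $h$ has the required properties.

With $p_i=2^{-i}\sqrt{\mu_i}\,\theta'(\xi_i)\ge0$, the equations in (13) become

$$\sum_ip_i=2\mu\beta z,\qquad \sum_i\sqrt{\mu_i}\,p_i=\mu\varphi(a+w).$$

In particular, $z\ge0$ and $\sum_ip_i\le Cz$. Take $\mu=\mu_j$ with $j$ large.

- If $w\le2^{1-j}$, then $p_i=0$ for $i<j$. The second equation gives $\mu_j\varphi(a)/2\le C\sqrt{\mu_j}\,z$.
- If $w>2^{1-j}$, then either $z\ge2^{-j-1}\sqrt{\mu_j}$ or $\xi_j\ge2^{-j-1}$. In the latter case, $Cz\ge p_j\ge8^{-j-1}\sqrt{\mu_j}$.

In all cases $z\ge8^{-j}\sqrt{\mu_j}/C$, with $C$ independent of $j$. Hence $t>z^2\ge s_j$ for large $j$, and

$$S_{33}(\mu_j)\le\mu_j\varphi(s_j)=100^j\omega(s_j)\le2^{-j}. \qquad\square$$

We now drop strict complementarity.

**Theorem 3.8.** Suppose that $\omega$ is monotone near zero. The kernel is dual-maximal

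(i) on all linear problems, or equivalently on all analytic problems, if and only if $\varphi$ is doubling and $\omega(s)=O(\omega(s^2))$;

(ii) on all problems if and only if $\varphi$ is doubling and $s^{-1}=O(\varphi(s))$.

The conditions are necessary even if $\omega$ is not monotone.

*Proof. Sufficiency.* Decrease $s_0$ so that $\omega$ is monotone on $(0,s_0]$. Since $\sigma_i=O(\mu)$ when $\lambda_i>s_0$, (6) gives

$$\Delta\le\mu\sum_{\lambda_i\le s_0}\varphi(\lambda_i)\min\{\lambda_i,\rho\}+C\mu\rho. \tag{14}$$

By Lemma 3.3(ii), it is enough to show that $\Delta=O(\varepsilon_\kappa)$ for some $\kappa$.

Suppose first that $\liminf\omega>0$, as is the case in (ii). By monotonicity, there is $K$ such that

$$\omega(s')\le K\omega(s)\qquad\text{for }0<s\le s'\le s_0. \tag{15}$$

Let $\kappa>0$ be an upper bound for the $\sigma_i$, so that $\lambda_i\ge\varepsilon_\kappa$ for all $i$. By (15), $\mu\omega(s')\le K\mu\omega(\varepsilon_\kappa)=K\kappa\varepsilon_\kappa$ for $\varepsilon_\kappa\le s'\le s_0$. Apply this to $s'=s_0$ and to the eigenvalues occurring in (14). It follows that $\Delta=O(\varepsilon_\kappa)$.

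It remains to treat (i) when $\omega$ is nondecreasing and $\omega(0^+)=0$. Now (14) gives $\Delta=O(\mu)$. By Lemma 3.5(i), there is $\gamma\in(0,1)$ such that $\rho\le\tau:=\mu^\gamma$ for small $\mu$. Because $\omega$ is nondecreasing and $\varphi$ is decreasing,

$$\varphi(\lambda)\min\{\lambda,\tau\}\le\omega(\tau)\qquad\text{for }\lambda\le s_0.$$

Also $\tau\le\omega(\tau)$ for small $\mu$. So (14) improves to $\Delta\le C\mu\omega(\tau)$.

Fix $k$ with $2^k\gamma\ge3$, and put $s=\tau^{2^k}\le\mu^3$. Applying the hypothesis $k$ times gives $\omega(\tau)\le C\omega(s)$. In particular $\omega(s)\ge\tau/C\ge\mu/C$, so

$$\mu\varphi(s)=\mu\omega(s)/s\ge1/(C\mu)>1$$

for small $\mu$. Thus $s<\varepsilon_1$, and

$$\Delta\le C\mu\omega(s)\le C\mu\omega(\varepsilon_1)=C\varepsilon_1.$$

*Necessity.* Theorem 3.7 gives doubling and the necessity in (ii). For (i), consider

$$\min t\ :\quad X=\begin{pmatrix}1&z\\z&t\end{pmatrix}\oplus(t)\oplus(z)\succeq0.$$

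The only solution is $\operatorname{diag}(1,0,0,0)$. Every dual solution has a zero first row and satisfies $S_{44}=-2S_{12}=0$. The dual solution $\operatorname{diag}(0,\frac12,\frac12,0)$ has rank two.

Stationarity gives $\varphi(z)=2\beta z$, and $\mu\beta$ is bounded. Hence $\mu\le Cz/\varphi(z)$. Since $t>z^2$,

$$S_{33}=\mu\varphi(t)\le Cz\,\frac{\varphi(z^2)}{\varphi(z)}=C\,\frac{\omega(z^2)}{\omega(z)}.$$

If $\omega(s)=O(\omega(s^2))$ fails, sweeping $z$ produces a dual limit point of rank at most one. □

### 3.4. The primal-dual central path

Call a kernel *maximal* on a class if it is both primal-maximal and dual-maximal there. Then every limit point of the primal-dual path is maximally complementary.

**Corollary 3.9.** (i) A kernel is maximal on all problems if and only if $\varphi(s)\asymp1/s$.

(ii) It is maximal on all strictly complementary linear problems if and only if $\varphi$ is doubling, $s^{-1/2}=O(\varphi(s))$ and $\varphi(s)=O(s^{-2})$.

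(iii) If $\omega$ is monotone near zero, the kernel is maximal on all linear problems, or equivalently on all analytic problems, if and only if $\omega$ is bounded near zero and $\omega(s)=O(\omega(s^2))$.

*Proof.* Necessity in (i) follows from Theorems 3.6(i) and 3.7(iii). Conversely, $\varphi\asymp1/s$ implies doubling and (15). These are the only properties of the kernel used in the first case of the proof of Theorem 3.8. Together with Theorem 3.6(i), this proves (i).

Part (ii) combines Theorems 3.6(ii) and 3.7(i).

Part (iii) combines Theorems 3.6(i) and 3.8(i), since doubling is automatic here. Indeed, a bounded monotone $\omega$ either has a positive limit at zero or is nondecreasing. In the latter case $\varphi(s)\le2\varphi(2s)$. □

## 4. MAXIMAL RANK ALONG CAUCHY TRAJECTORIES

The *Cauchy trajectory* from a positive definite $Z^0\in\mathcal F_P$ is the gradient curve of $f$ for the metric $\nabla^2\Psi$ restricted to the feasible set. It is determined by

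$$\frac{d}{dt}\varphi(Z)-\nabla f(Z)\in\operatorname{Im}\mathcal A^*,\qquad \mathcal AZ=b,\qquad Z(0)=Z^0. \tag{16}$$

By [15, Theorem 4.2], whose proof follows [1] and applies to all our kernels, $Z(t)$ exists for all $t\ge0$ and $f(Z(t))$ decreases to $f^*$. By (A1), the trajectory is bounded and its limit points are optimal.

### 4.1. Linear objectives

**Corollary 4.1.** For linear problems, Theorems 3.6, 3.7(i) and 3.8(i) remain true, under the same hypotheses, when the primal and dual paths are replaced by $Z(t)$ and $t^{-1}\varphi(Z(t))$, as $t\to\infty$, with $Z^0$ ranging over all strictly feasible points.

*Proof.* We use the correspondence between the two kinds of curves found in [6, 12]. Integrating (16) gives (4) with $\mu=1/t$ and $Q=\nabla\Psi(Z^0)$. This $Q$ is admissible, so $Z(t)=X(1/t)$ and sufficiency follows.

Conversely, for $Q=0$, the curve $X(1/(1+t))$ is the Cauchy trajectory from $X(1)$. So the linear counterexamples of Section 3 apply. □

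### 4.2. Convex objectives

For nonlinear objectives the threshold is different. It is exactly the distinction in [15] between kernels that are finite and infinite at zero. The positive half is the usual Bregman argument of [1].

**Theorem 4.2.** The limit points of all Cauchy trajectories of all problems $(P)$ have maximal rank if and only if $\upsilon(0)<+\infty$.

*Proof.* By (16),

$$\frac d{dt}\Big[\langle\varphi(Z),X^*-Z\rangle-\Psi(Z)\Big]=\langle\nabla f(Z),X^*-Z\rangle\le0.$$

If $\upsilon(0)$ is finite, then $\Psi(Z)$ is bounded. Moreover, convexity gives $\omega(s)\le\upsilon(0)-\upsilon(s)$, so $\langle\varphi(Z),Z\rangle$ is bounded above. Hence $\langle\varphi(Z),X^*\rangle$ is bounded above, and Lemma 3.3(i) applies.

Suppose now that $\upsilon(0)=+\infty$. On the matrices $X=\operatorname{diag}(x_1,x_2)$, consider

$$f=\chi(r)-(2-x_1),\qquad r=\sqrt{(2-x_1)^2+x_2^2},$$

where $\chi(r)=(3+6r^2-r^4)/8$ for $r\le1$ and $\chi(r)=r$ for $r\ge1$. This function is convex, $C^2$ and nonnegative. The solution set is $\{\operatorname{diag}(x_1,0):0\le x_1\le1\}$, so the maximal rank is one.

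Start at $Z^0=I$. As long as $x_1\le1$, (16) reads

$$\frac{d}{dt}\varphi(x_1)=1-\frac{2-x_1}{r}>0,\qquad \frac{d}{dt}\varphi(x_2)=\frac{x_2}{r}>0.$$

Thus both coordinates decrease for all time, and $x_2\to0$ by optimality of the limit points. The ratio of the two right-hand sides is $x_2/(r+2-x_1)\ge x_2/5$. Therefore

$$\varphi(x_1(t))-\varphi(1)\ge\frac15\int_{x_2(t)}^1s\upsilon''(s)\,ds=\frac15\Big(\upsilon(x_2(t))+\omega(x_2(t))+\upsilon'(1)-\upsilon(1)\Big).$$

The right-hand side tends to $+\infty$. Hence $Z(t)\to0$, which has rank zero. □

In particular, for the logarithmic barrier, the central path of this last problem has only limit points of maximal rank, while the Cauchy trajectory from $I$ loses rank. We do not determine the analogue of Theorem 4.2 for strictly complementary problems.

We close with three illustrations.

**Example 4.3.** Let $\varphi(s)=s^{-p}$ with $p>0$. This covers the logarithmic barrier ($p=1$), the inverse barrier ($p=2$) and the kernels $-s^r/r$ ($p=1-r$). The kernel is maximal

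- on strictly complementary linear problems exactly when $1/2\le p\le2$;
- on strictly complementary analytic problems, or $C^2$ problems, exactly when $1\le p\le2$;
- on all linear problems exactly when $p=1$.

**Example 4.4.** For the entropy $\upsilon(s)=s\log s-s$, we have $\varphi(s)=-\log s$. This kernel is primal-maximal on all problems, but it is not dual-maximal. In the strictly complementary linear problem (11), $S_{33}(\mu)\le\mu\log(C/\mu^2)\to0$. So the dual path converges to $\operatorname{diag}(0,1,0)$, although a dual solution of rank two exists.

**Example 4.5.** Let

$$\upsilon(s)=2s-\frac1{\log(1+1/s)}=2s-\int_0^1s^\alpha(1+s)^{1-\alpha}\,d\alpha,\qquad \upsilon(0)=0.$$

For $0<\alpha<1$ the integrand has negative second derivative in $s$, so $\upsilon''>0$. Moreover $\upsilon'(+\infty)=1$, and

$$\omega(s)=\frac1{(1+s)\log^2(1+1/s)}-2s.$$

In particular $\upsilon'(0^+)=-\infty$, so $\upsilon$ is a kernel. The function $\omega$ is increasing near zero, tends to zero, and satisfies $\omega(s)/\omega(s^2)\to4$.

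By Corollary 3.9(iii), this kernel is maximal on every linear or analytic problem, with or without strict complementarity. It is also finite at zero and coercive. By [15, Theorem 3.2], its primal central path (with $Q=0$) therefore converges to the minimizer of $\Psi$ over $S(P)$. By Theorem 4.2, the limit points of all its Cauchy trajectories have maximal rank.

## REFERENCES

[1] F. Alvarez, J. Bolte, and O. Brahic: Hessian Riemannian gradient flows in convex programming. SIAM J. Control Optim. *43* (2004), 477–501.

[2] A. Auslender, R. Cominetti, and M. Haddou: Asymptotic analysis for penalty and barrier methods in convex and linear programming. Math. Oper. Res. *22* (1997), 43–62.

[3] A. Auslender and H. Ramírez C.: Penalty and barrier methods for convex semidefinite programming. Math. Methods Oper. Res. *63* (2006), 195–219.

[4] E. Bierstone and P. D. Milman: Semianalytic and subanalytic sets. Publ. Math. Inst. Hautes Études Sci. *67* (1988), 5–42.

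[5] R. Cominetti and J. San Martín: Asymptotic analysis of the exponential penalty trajectory in linear programming. Math. Programming *67* (1994), 169–187.

[6] J. X. Cruz Neto, O. P. Ferreira, P. R. Oliveira, and R. C. M. Silva: Central paths in semidefinite programming, generalized proximal-point method and Cauchy trajectories in Riemannian manifolds. J. Optim. Theory Appl. *139* (2008), 227–242.

[7] L. Ding and J. Yang: A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence. arXiv:2611.03638 (2026).

[8] O. P. Ferreira, P. R. Oliveira, and R. C. M. Silva: On the convergence of the entropy-exponential penalty trajectories and generalized proximal point methods in semidefinite optimization. J. Global Optim. *45* (2009), 211–227.

[9] D. Goldfarb and K. Scheinberg: Interior point trajectories in semidefinite programming. SIAM J. Optim. *8* (1998), 871–886.

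[10] L. M. Graña Drummond and Y. Peterzil: The central path in smooth convex semidefinite programs. Optimization *51* (2002), 207–233.

[11] M. Halická, E. de Klerk, and C. Roos: On the convergence of the central path in semidefinite optimization. SIAM J. Optim. *12* (2002), 1090–1099.

[12] A. N. Iusem, B. F. Svaiter, and J. X. da Cruz Neto: Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. SIAM J. Control Optim. *37* (1999), 566–588.

[13] E. de Klerk, C. Roos, and T. Terlaky: Initialization in semidefinite programming via a self-dual skew-symmetric embedding. Oper. Res. Lett. *20* (1997), 213–221.

[14] A. S. Lewis: Convex analysis on the Hermitian matrices. SIAM J. Optim. *6* (1996), 164–177.

[15] J. López and H. Ramírez C.: On the central paths and Cauchy trajectories in semidefinite programming. Kybernetika *46* (2010), 524–535.

[16] Z.-Q. Luo, J. F. Sturm, and S. Zhang: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM J. Optim. *8* (1998), 59–81.

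[17] J. F. Sturm: Error bounds for linear matrix inequalities. SIAM J. Optim. *10* (2000), 1228–1248.
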